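\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thetaest}{\hat{\theta}_n}
\newcommand{\Mc}{\widetilde{M}}
\newcommand{\toP}{\stackrel{\mathrm{P}}{\rightarrow}}

\title{How Much Independence the Variance Plot Needs for (In)Finite-Variance Linear Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance plot estimates the memory parameter $d$ of a time series from the empirical variances of block means.
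Oesting, Rapp and Spodarev state that it is consistent under second-order assumptions alone, on the grounds that the innovations of a linear time series need only be uncorrelated.
We determine how much independence is needed.
Our setting consists of FARIMA-type coefficients with $-1/2<d<1-1/\alpha$, identically distributed centered innovations in the domain of attraction of an $\alpha$-stable law, $1<\alpha\le 2$, and deterministic windows $[n_1,mn_1]$ of block lengths with $n_1\to\infty$ and $n_1/n\to0$.

Four-wise independence always guarantees consistency.
Pairwise or three-wise independence guarantees it if and only if $u_{n_1}/u_n\to0$, where $u_n$ is the second moment of an innovation truncated at the scale of a sum of $n$ independent copies.
Thus, pairwise independence suffices for every window if $\alpha<2$, whereas three-wise independence suffices for no window and no innovation law if the variance is finite.
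We also construct bounded, stationary, ergodic, three-wise independent innovations for which the slope of the plot converges to any prescribed value in $(-2,2d-1)$, simultaneously for all $n_1=\lfloor n^\delta\rfloor$, $0<\delta<1$.
In particular, the consistency theorem mentioned above does not hold as stated.
\end{abstract}

\section{Introduction}

A finite-variance stationary time series $X=\{X(t),\,t\in\Z\}$ is commonly called long range dependent (LRD) if its autocovariance function satisfies
\begin{align}\label{eq:cov}
\gamma(k)\sim c_\gamma k^{2d-1},\quad k\to\infty,
\end{align}
with $c_\gamma>0$ and memory parameter $d\in(0,1/2)$.
The variance of the mean of $l$ consecutive observations then decays like $l^{\theta}$, where $\theta=2d-1$.
The variance plot estimates this variance from a sample of size $n$ for all $l$ in a window $[n_1,n_2]$ and fits a line on a log-log scale.
The series is classified as LRD if the slope $\thetaest$ exceeds $-1$.

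Results on this estimator usually assume a Gaussian or otherwise fully specified dependence structure, see e.g.\ \cite{GRS}.
Theorem 3 of \cite{ORS} is much more general.
For $d>0$, it asserts that $\thetaest\to\theta$ in probability for every strictly stationary, non-deterministic time series that has a spectral density and satisfies \eqref{eq:cov}.
The window is $n_1=n^\delta$, $n_2=mn_1$, with $m>1$ and $\delta>0$ below an explicit bound depending on $\theta$.
The proof writes $X$ as a linear time series with uncorrelated innovations and argues that estimates of \cite{KN} for independent innovations only require uncorrelatedness.
Infinite-variance series are then treated by transforming them into bounded ones by means of excursion sets.

This raises the question of how far the independence of the innovations can actually be weakened.
We answer it on the scale of $k$-wise independence, for FARIMA-type coefficients and innovation laws attracted to a stable law of index $\alpha\in(1,2]$.
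Theorem~\ref{thm:main} shows that order four is enough for every window with $n_1\to\infty$ and $n_1/n\to0$.
No bound on $\delta<1$ involving the unknown $\theta$ is needed, and neither is a finite variance.
For orders two and three, the theorem gives a necessary and sufficient condition on the innovation law and the window.

By this condition, heavy tails help.
Given the innovation law, there is a window that works for all pairwise independent innovations if and only if the variance is \emph{infinite}.
If $\alpha<2$, every window works.
If the variance is finite, every window fails for some stationary ergodic innovations of which any three are independent.
This is so even for standard normal marginals.

Theorem~\ref{thm:limit} shows that the failure can be severe and can persist along the whole sequence of sample sizes.
It yields a stationary ergodic series with exactly the autocovariances of an LRD FARIMA process whose variance plot converges to any chosen slope in $(-2,\theta)$, on all polynomial windows at once.
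This is a counterexample to Theorem 3 of \cite{ORS} for each window admitted there.

Section~\ref{sec:prelim} introduces the model and the estimator, and Section~\ref{sec:results} states the two theorems.
Section~\ref{sec:examples} works out their consequences for finite and infinite variance.
Related work and open questions are the subject of Section~\ref{sec:discussion}.
The theorems are proved in Appendices~\ref{app:main} and~\ref{app:limit}.

\section{Preliminaries}\label{sec:prelim}

Throughout, stationarity means strict stationarity.

\subsection{Linear Time Series}

\begin{Definition}
A family of random elements is \emph{$k$-wise independent} if each subfamily with at most $k$ members is independent.
\end{Definition}

We consider time series of the form
\begin{align}\label{eq:linear}
X(t)=\sum_{j=0}^\infty a_j\eps_{t-j},\quad t\in\Z,
\end{align}
whose innovations $\eps_t$ are at least pairwise independent and have a common law $F$.
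We use two assumptions.
\begin{enumerate}
\item[(A)] For some $d\in(-1/2,1/2)$ and $c_a\ne0$, it holds that $a_j=O(j^{d-1})$ and $A_j:=a_0+\dots+a_j\sim c_aj^d$ as $j\to\infty$.
\item[(F)] The law $F$ is non-degenerate with mean zero, and $U(x):=\E\min\{\eps_0^2,x^2\}$ is regularly varying with index $2-\alpha$, where $\alpha\in(1,2]$ and $d<1-1/\alpha$.
\end{enumerate}
We write $\theta=2d-1$ and $H=d+1/2$.

\begin{Remark}
\begin{enumerate}[label=(\Roman*)]
\item Assumption (A) holds for causal invertible FARIMA$(p,d,q)$ coefficients. For $d=0$, it includes the case $X(t)=\eps_t$.
\item The condition on $U$ holds for all laws in the domain of attraction of an $\alpha$-stable law. Finite-variance laws have $\alpha=2$, and then $d<1-1/\alpha$ is no restriction.
\item Under (A) and (F), the series \eqref{eq:linear} converges in $L^1$, see Lemma~\ref{lem:moment}.
\end{enumerate}
\end{Remark}

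\begin{Definition}
Let $G(x)=U(x)/x^2$ and $b_n=\inf\{x\ge1: nG(x)\le1\}$.
We call $u_n=U(b_n)$ the \emph{effective variance} of $F$ at sample size $n$.
\end{Definition}

The function $G$ is positive, continuous and non-increasing, so $b_n^2=nu_n$ for large $n$.
The sequences $b_n$ and $u_n$ are non-decreasing and regularly varying with indices $1/\alpha$ and $2/\alpha-1$, cf.\ Theorem 1.5.12 in \cite{BGT}.
Moreover, $u_n\to\E\eps_0^2\in(0,\infty]$.

\subsection{Variance Plot}

Given $X(1),\dots,X(n)$, let $T_l(t)=X(t-l+1)+\dots+X(t)$ for $l\le t\le n$, and let $\bar T_l$ be the average of these block sums.
The empirical variance of the overlapping block means is
\begin{align*}
S_l^2=\frac1{l^2(n-l+1)}\sum_{t=l}^n\big(T_l(t)-\bar T_l\big)^2.
\end{align*}

\begin{Definition}
A \emph{window} consists of deterministic integers $n_1=n_1(n)$ with $n_1\to\infty$ and $n_1/n\to0$, and $n_2=\lfloor mn_1\rfloor$ with a fixed $m>1$.
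The \emph{variance plot estimator} $\thetaest$ is the least squares slope of $\log S_l^2$ against $\log l$, $l=n_1,\dots,n_2$.
\end{Definition}

This is the estimator of \cite{ORS}.
If one of the $S_l^2$ vanishes, we put $\thetaest=0$.

\section{Consistency under Limited Independence}\label{sec:results}

Our main result is the following. Its proof is given in Appendix~\ref{app:main}.

\begin{Theorem}\label{thm:main}
Assume (A) and (F), fix a window, and let $X$ be given by \eqref{eq:linear}.
\begin{enumerate}[label=(\Roman*)]
\item If the innovations are four-wise independent, then $\thetaest\toP\theta$.
\item If the innovations are pairwise independent and
\begin{align}\label{eq:criterion}
u_{n_1}/u_n\to0,\quad n\to\infty,
\end{align}
then $\thetaest\toP\theta$.
\item If \eqref{eq:criterion} fails, then there are stationary, ergodic, three-wise independent innovations with law $F$ and a constant $c>0$ such that, along a subsequence of sample sizes,
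\begin{align*}
\Prob(\thetaest>\theta+c)\to\tfrac12\quad\text{and}\quad\Prob(\thetaest<\theta-c)\to\tfrac12.
\end{align*}
\end{enumerate}
\end{Theorem}

\begin{Remark}\label{rem:main}
\begin{enumerate}[label=(\Roman*)]
\item For $k=2$ and for $k=3$, the estimator is therefore consistent for all stationary ergodic $k$-wise independent innovations with law $F$ if and only if \eqref{eq:criterion} holds. The two positive statements do not require stationarity.
\item\label{item:regimes} If $\alpha<2$, then $u_n$ has a positive index and every window satisfies \eqref{eq:criterion}. If the variance is finite, no window does. If $\alpha=2$ and the variance is infinite, then \eqref{eq:criterion} holds for windows that grow slowly enough.
\item The criterion has a simple interpretation. Innovations much larger than $b_{n_1}$ rarely share a block, and pairwise independence is enough to ensure this. Only the smaller innovations can cancel or reinforce each other systematically. Their share of the sum of squares in the sample is of order $u_{n_1}/u_n$.
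\item In the finite-variance case, the innovations in part (III) of the theorem have to depend on the window. Indeed, for a fixed stationary ergodic series, $S_l^2$ converges almost surely to its population value for each $l$. A diagonal argument then gives a consistent window, which depends on the whole law of the series.
\end{enumerate}
\end{Remark}

The next theorem, proved in Appendix~\ref{app:limit}, gives a single innovation sequence that defeats all polynomial windows.
It lowers the apparent memory parameter by a prescribed amount $\Delta$.

\begin{Theorem}\label{thm:limit}
For each $\Delta\in(0,1)$, there are bounded, symmetric, non-degenerate, stationary, ergodic and three-wise independent innovations with the following property.
For all coefficients satisfying (A) with $d>\Delta-1/2$, and all windows with $n_1\ge n^\delta$ for some $\delta>0$ and all large $n$, the series \eqref{eq:linear} satisfies
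\begin{align*}
\thetaest\toP\theta-2\Delta,\quad n\to\infty.
\end{align*}
\end{Theorem}

\section{Examples}\label{sec:examples}

\subsection{Finite Variance Case}

\begin{Corollary}\label{cor:counter}
Let $d\in(0,1/2)$ and $\theta^*\in(-2,2d-1)$.
There is a stationary, ergodic, non-deterministic time series with the autocovariance function and spectral density of a FARIMA$(0,d,0)$ process such that $\thetaest\toP\theta^*$ for $n_1=\lfloor n^\delta\rfloor$, all $\delta\in(0,1)$ and all $m>1$.
\end{Corollary}

\begin{proof}
Apply Theorem~\ref{thm:limit} with $\Delta=(2d-1-\theta^*)/2\in(0,d+1/2)$ and the Taylor coefficients $a_j$ of $(1-z)^{-d}$.
The innovations are uncorrelated, so the spectral density is a positive multiple of $|1-e^{i\lambda}|^{-2d}$.
Its logarithm is integrable, so the series is non-deterministic.
\end{proof}

This series meets all hypotheses of Theorem 3 in \cite{ORS}.
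Yet for $\theta^*<-1$ it is classified as non-LRD with probability tending to one.
The step in their Appendix A that does not carry over from \cite{KN} is the bound on the variance of the average of squared block means.
That variance involves mixed fourth moments of the innovations, which three-wise independence leaves undetermined.

\subsection{Infinite Variance Case}

Student innovations show all three regimes of Remark~\ref{rem:main}\ref{item:regimes}.
With two degrees of freedom, $\Prob(|\eps_0|>x)\sim x^{-2}$, so that $U(x)\sim2\log x$ and $u_n\sim\log n$.
Theorem~\ref{thm:main} thus gives Table~\ref{tbl:student}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Degrees of freedom & Pairwise or three-wise independence & Four-wise independence\\
\midrule
between $1$ and $2$ & all windows & all windows\\
equal to $2$ & exactly those with $\log n_1/\log n\to0$ & all windows\\
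larger than $2$ & no window & all windows\\
\bottomrule
\end{tabular}
\caption{Windows for which consistency is guaranteed with Student innovations, under (A) and $d<1-1/\alpha$.}
\label{tbl:student}
\end{table}

For an infinite-variance series $Z$, \cite{ORS} apply the variance plot to
\begin{align*}
Z_\nu(t)=g_\nu(Z(t)),\qquad g_\nu(x)=\int_{\mathbb R}\ind\{x>u\}\,\nu(\mathrm du),
\end{align*}
where $\nu$ is a finite measure.
This transformation removes the heavy tails, and with them it can remove consistency.

\begin{Corollary}
Let $F$ satisfy (F) with $\alpha<2$ and $d=0$, let $g_\nu$ not be $F$-almost surely constant, and fix a window.
There is a stationary, ergodic, three-wise independent series $Z$ with marginal law $F$ such that the slope computed from $Z$ converges in probability to $-1$.
For some $c>0$, the slope computed from $Z_\nu$ exceeds $-1+c$ with probability tending to $1/2$ along a subsequence, although $Z_\nu$ is uncorrelated.
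\end{Corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(III) with $a_j=\ind\{j=0\}$ to the centered image of $F$ under $g_\nu$.
Add the mean back and call the result $Z_\nu$.
Given $Z_\nu$, draw the $Z(t)$ independently from $F$ conditioned on $g_\nu=Z_\nu(t)$.
This preserves stationarity and three-wise independence.
It also preserves ergodicity, because the product of an ergodic sequence and an independent iid sequence is ergodic.
Theorem~\ref{thm:main}(II) applies to $Z$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The closest positive results assume much more than independence of finite order.
\cite{GRS} treat Gaussian series, and \cite{KN} treat block variances of linear series with iid finite-variance innovations.
\cite{ZHWW} and \cite{ZLN} cover functionals of iid-driven linear series and of Gaussian series, respectively.
For a single block length and finite variance, Theorem~\ref{thm:main}(I) rests on the same truncation and fourth-moment computation as in \cite{KN}.
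To pass to a whole window we use subadditivity in place of the union bound of \cite{ORS}, and this removes the restriction on $\delta$.

For iid infinite-variance innovations, \cite{TT} observed that the variance plot estimates $d$.
The dominance of diagonal terms in sample covariances of heavy-tailed moving averages goes back to \cite{DR}, who use point process limits for iid innovations.
Theorem~\ref{thm:main}(II) shows that for the variance plot this dominance needs only pairwise independence, and part (III) shows exactly when it breaks down.
We are not aware of an earlier criterion of this kind.

Our examples are related to counterexamples to the central limit theorem.
\cite{Janson} and \cite{Bradley89,Bradley07} constructed stationary pairwise and three-wise independent sequences whose partial sums are typically much smaller than their standard deviation.
We borrow from this literature the idea of compensating typical cancellation by rare constant runs.
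Iterated concatenation of blocks was used by \cite{BP}, who showed that no finite order of independence implies the central limit theorem.
For the variance plot, in contrast, order four suffices.
What our constructions add is control of the slope: for a prescribed marginal law and window in Theorem~\ref{thm:main}(III), and with a prescribed limit in Theorem~\ref{thm:limit}.

The negative results concern the variance plot with deterministic windows.
They do not address the Gaussian and subordinated Gaussian models simulated by \cite{ORS}.
We do not know whether a data-driven window, or a different estimator, is consistent for all three-wise independent finite-variance innovations.
We also leave open whether the slope can converge to a value above $\theta$ along the whole sequence of sample sizes.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first reduce the variance plot to a quadratic form in $\eps_1,\dots,\eps_n$, using only pairwise independence.
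The three parts of the theorem then differ in the behavior of its off-diagonal terms.
Constants $C$ may depend on $F$, $(a_j)$ and $m$, but not on the joint law of the innovations.
Constants $C_K$ may also depend on $K$.

\subsection{Auxiliary Results}

Fix $p$ with $\max\{1,1/(1-d)\}<p<\alpha$.
Potter's bound \citep[Theorem 1.5.6]{BGT} gives $G(xy)\le Cy^{-p}G(x)$ for $x,y\ge1$.
Since $\Prob(|\eps_0|>x)\le G(x)$, it follows that
\begin{align}\label{eq:tail}
\E\big[|\eps_0|\ind\{|\eps_0|>x\}\big]\le\sum_{i\ge0}2^{i+1}x\,\Prob(|\eps_0|>2^ix)\le CxG(x),\quad x\ge1.
\end{align}
If $\alpha=2$, then $U$ is slowly varying, and $U(x)-U(x/2)\ge\frac34x^2\Prob(|\eps_0|>x)$.
Hence, in this case,
\begin{align}\label{eq:tail2}
\Prob(|\eps_0|>x)=o(G(x)),\qquad\E\big[|\eps_0|\ind\{|\eps_0|>x\}\big]=o(xG(x)).
\end{align}

\begin{Lemma}\label{lem:moment}
Let the $\eps_s$ be pairwise independent with law $F$.
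Let $e_s$ be vectors in a Hilbert space with $\|e_s\|\le1$ and $\Phi:=n^{-1}\sum_s\|e_s\|^p<\infty$.
Then $\sum_s\eps_se_s$ converges unconditionally in $L^1$, and
$\E\|\sum_s\eps_se_s\|\le Cb_n(\sqrt\Phi+\Phi)$.
\end{Lemma}

\begin{proof}
By the Cauchy criterion, it suffices to treat finitely many non-zero $e_s$.
Put $x_s=b_n/\|e_s\|$, so that $\sum_sG(x_s)\le C\Phi$.
Split $\eps_s$ according to whether $|\eps_s|\le x_s$, and center both parts.
The small parts are uncorrelated, so their contribution has second moment at most $\sum_s\|e_s\|^2U(x_s)=b_n^2\sum_sG(x_s)$.
By \eqref{eq:tail}, the contribution of the large parts has first moment at most $Cb_n\sum_sG(x_s)$.
\end{proof}

Put $a_j=A_j=0$ for $j<0$ and $w_l(j)=A_j-A_{j-l}$.
Then $T_l(t)=\sum_sw_l(t-s)\eps_s$.
By (A),
\begin{align}\label{eq:wbound}
|w_l(j)|\le C\begin{cases}(1+j)^d+(1+|j-l|)^d,&0\le j\le2l,\\ l\,j^{d-1},&j>2l.\end{cases}
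\end{align}
Also, $l^{-d}w_l(\lfloor xl\rfloor)\to c_a(x^d-(x-1)^d\ind\{x>1\})$ for $x>0$, $x\ne1$.
Summation and dominated convergence give, for some $\kappa>0$,
\begin{align}\label{eq:wnorm}
\|w_l\|_p\le Cl^{d+1/p},\qquad\sigma_l:=\|w_l\|_2\sim\kappa l^H.
\end{align}
Note that $\sigma_l>0$ for all $l\ge1$.
Let $v_l=w_l/\sigma_l$ and $r_l(k)=\sum_jv_l(j)v_l(j-k)$.
The identity $w_{l+k}=w_l+w_k(\cdot-l)$ and polarization give $2\sigma_l^2r_l(k)=\sigma_{k+l}^2+\sigma_{|k-l|}^2-2\sigma_k^2$ for $k\ge0$.
The same identity gives $w_l-w_l(\cdot-k)=w_k-w_k(\cdot-l)$.
Therefore
\begin{align}\label{eq:r}
0\le1-r_l(k)\le C\min\{1,|k/l|^{2H}\},\qquad r_l(k)=\varrho(k/l)+o(1),
\end{align}
where $\varrho(x)=\frac12(|x+1|^{2H}+|x-1|^{2H}-2|x|^{2H})$.
The second relation holds as $l\to\infty$, uniformly for bounded $k/l$.

For an integer $K\ge2$, let $v_l^K=v_l\ind_{[0,Kl]}$ and $r_l^K(k)=\sum_jv_l^K(j)v_l^K(j-k)$.
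Then $|r_l^K|\le1$, and $r_l^K(k)=0$ for $|k|>Kl$.
By \eqref{eq:wbound},
\begin{align}\label{eq:trunc}
\|v_l-v_l^K\|_2+\sup_k|r_l(k)-r_l^K(k)|\le CK^{H-1}.
\end{align}

Next, we pass from single block lengths to the regression.
For any time series, define the seminorms
\begin{align*}
M_l=\Big(\sum_{t=l}^nT_l(t)^2\Big)^{1/2},\qquad
\Mc_l=\min_{c\in\mathbb R}\Big(\sum_{t=l}^n(T_l(t)-c)^2\Big)^{1/2}.
\end{align*}
With $N=n-l+1$, we have $S_l^2=\Mc_l^2/(l^2N)$ and
\begin{align}\label{eq:center}
0\le M_l-\Mc_l\le N^{-1/2}\Big|\sum_{t=l}^nT_l(t)\Big|=N^{-1/2}\Big|\sum_{i=0}^{l-1}T_N(n-i)\Big|.
\end{align}
Since $T_{l+h}(t)=T_l(t)+T_h(t-l)$, we have $M_{l+h}\le M_l+M_h$.
The same decomposition and binary expansion of $h$ give
\begin{align}\label{eq:subadd}
\Mc_{l+h}\le\Mc_l+M_h,\qquad\max_{h\le L}M_h\le\sum_{i\ge0:\,2^i\le L}M_{2^i}.
\end{align}

For a function $g$ on $[1,m]$, let $\mathcal L_n(g)$ be the least squares slope of $g(l/n_1)$ against $\log l$, $n_1\le l\le n_2$.
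This functional is linear, vanishes on constants, is non-negative on non-decreasing functions, and satisfies $\mathcal L_n(\log)=1$.
Riemann sums show that $|\mathcal L_n(g)|\le C\max_l|g(l/n_1)|$ for large $n$.
They also show that $\mathcal L_n(g)\to\mathcal L(g):=\Cov(\log\xi,g(\xi))/\Var(\log\xi)$ for continuous $g$, where $\xi$ is uniform on $[1,m]$.

\begin{Lemma}\label{lem:uniform}
Consider any time series.
Let $c_n>0$ and $H'>0$, let $(f_n)$ be a tight sequence of random elements of $C[1,m]$, and put $\pi_{n,l}=\Mc_l/(c_nn_1^{H'})-f_n(l/n_1)$.
\begin{enumerate}[label=(\Roman*)]
\item Suppose that $\E M_h\le Cc_nh^{H'}$ for $1\le h\le n$, and that $\pi_{n,l_n}\toP0$ for every deterministic sequence $l_n\in[n_1,n_2]$. Then $\max_{n_1\le l\le n_2}|\pi_{n,l}|\toP0$.
\item Suppose that $\max_{n_1\le l\le n_2}|\pi_{n,l}|\toP0$ and that $\min f_n$ is positive and bounded away from zero in probability. Then $\thetaest=-2+2\mathcal L_n(\log f_n)+o_P(1)$.
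\end{enumerate}
Both statements also hold along subsequences.
\end{Lemma}

\begin{proof}
(I) Fix $J$ and take a grid $n_1=l_0<\dots<l_J=n_2$ with gaps at most $mn_1/J$.
Let $M^*=\max_{h\le mn_1/J}M_h$.
By \eqref{eq:subadd}, we have $\E M^*\le Cc_n(n_1/J)^{H'}$ and
\begin{align*}
\Mc_{l_{i+1}}-M^*\le\Mc_l\le\Mc_{l_i}+M^*,\qquad l_i\le l\le l_{i+1}.
\end{align*}
Hence, $\max_l|\pi_{n,l}|$ is at most the sum of $\max_i|\pi_{n,l_i}|$, $M^*/(c_nn_1^{H'})$ and the modulus of continuity of $f_n$ at $m/J$.
Let $n\to\infty$ and then $J\to\infty$.

(II) Uniformly in the window, $\log S_l^2=\log(c_n^2n_1^{2H'}/n)-2\log l+2\log f_n(l/n_1)+o_P(1)$.
Now apply $\mathcal L_n$.
\end{proof}

For a sequence $x$, write $\|x\|^2=\sum_{t=1}^nx_t^2$ and define the seminorm $Q_{l,K}(x)=\|v_l^K*(x\ind_{[1,n]})\|_2$.
Then
\begin{align}\label{eq:Q}
Q_{l,K}(x)^2=r_l^K(0)\|x\|^2+\Gamma(x),\qquad
\Gamma(x)=\sum_{1\le s\ne t\le n}r_l^K(s-t)x_sx_t.
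\end{align}
A constant sequence $\mu$ satisfies $Q_{l,K}(\mu)+\|\mu\|\le C_K|\mu|\sqrt{nl}$.

\begin{Lemma}\label{lem:reduction}
For the series \eqref{eq:linear}, the following statements hold uniformly over all pairwise independent innovations with law $F$.
\begin{enumerate}[label=(\Roman*)]
\item $\E M_h\le Cb_nh^H$ for $1\le h\le n$.
\item $\lim_{K\to\infty}\limsup_{n\to\infty}\max_{n_1\le l\le n_2}b_n^{-1}\E|\Mc_l/\sigma_l-Q_{l,K}(\eps)|=0$.
\item The ratio $\|\eps\|/b_n$ is bounded away from $0$ and $\infty$ in probability. If $\alpha=2$, it tends to $1$ in probability.
\end{enumerate}
\end{Lemma}

\begin{proof}
(I) We have $M_h/\sigma_h=\|\sum_s\eps_se_s\|_2$ with $e_s=(v_h(t-s))_{h\le t\le n}$.
Here $\|e_s\|_2\le1$, and $e_s=0$ for $s>n$.
For $s<-2n$, \eqref{eq:wbound} gives $\|e_s\|_2\le C(h/n)^{1-H}(|s|/n)^{d-1}$.
As $p(1-d)>1$,
\begin{align}\label{eq:past}
n^{-1}\sum_{s<-2n}\|e_s\|_2^p\le C(h/n)^{p(1-H)}.
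\end{align}
Thus, Lemma~\ref{lem:moment} applies with $\Phi\le C$.

(II) We make three replacements and bound each error by Lemma~\ref{lem:moment}.
First, replace $\Mc_l$ by $M_l$.
By \eqref{eq:center}, the relevant coefficients are the scalars $e_s=N^{-1/2}\sum_{t=l}^nv_l(t-s)\in[-1,1]$.
By \eqref{eq:center} and \eqref{eq:wnorm}, their $\ell^p$-norm is at most $CN^{-1/2}l^{1-H}N^{d+1/p}$.
Hence, $\Phi\le C(l/n)^{p(1-H)}\to0$.

Second, replace $v_l$ by $v_l^K$.
By \eqref{eq:trunc} and \eqref{eq:past}, the error has $\Phi\le CK^{-p(1-H)}+o(1)$.

Third, replace $(v_l^K*\eps)\ind_{[l,n]}$ by $v_l^K*(\eps\ind_{[1,n]})$.
The coefficient vectors of $\eps_s$ differ for only $O(Kl)$ values of $s$, and each difference has norm at most one.
Hence, $\Phi=O(Kl/n)\to0$.

(III) For $\lambda>0$, let $Z_\lambda=\sum_{t=1}^n\min\{\eps_t^2/(\lambda b_n)^2,1\}$.
Its mean is $nG(\lambda b_n)\to\lambda^{-\alpha}$, and its variance is at most its mean.
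We have $\|\eps\|^2\ge\lambda^2b_n^2Z_\lambda$.
Equality holds if $\max_{1\le t\le n}|\eps_t|\le\lambda b_n$, in particular if $Z_\lambda<1$.
Markov's inequality with large $\lambda$ gives the upper bound.
Chebyshev's inequality with small $\lambda$ gives the lower bound.
If $\alpha=2$, equality holds with probability tending to one for every $\lambda$, by \eqref{eq:tail2}.
In that case $\lambda^2Z_\lambda$ has mean $1+o(1)$ and variance at most $\lambda^2+o(1)$, and we let $\lambda\to0$.
\end{proof}

\subsection{Consistency}

\begin{proof}[Proof of Theorem~\ref{thm:main}(I) and (II)]
Fix $K$ and a sequence $l=l_n\in[n_1,n_2]$.
Write $Q=Q_{l,K}$ and $\mathcal D(x)=\big|Q(x)-r_l^K(0)^{1/2}\|x\|\big|$.
By \eqref{eq:Q} and the triangle inequality,
\begin{align}\label{eq:D}
\mathcal D(x+x')\le|\Gamma(x)|^{1/2}+Q(x')+\|x'\|.
\end{align}
We claim that $\mathcal D(\eps)=o_P(b_n)$ in both cases.

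In case (I), fix $L\ge1$ and put $y_t=\eps_t\ind\{|\eps_t|\le Lb_n\}-\mu$, where the constant $\mu$ is chosen such that $\E y_t=0$.
Then $\eps=y+\mu$ on $[1,n]$ outside an event of probability at most $nG(Lb_n)\le CL^{-p}$.
By \eqref{eq:tail}, $|\mu|\le Cb_n/n$, so $Q(\mu)+\|\mu\|=o(b_n)$.
For $s\ne t$ and $s'\ne t'$, four-wise independence gives $\E y_sy_ty_{s'}y_{t'}=0$ unless $\{s,t\}=\{s',t'\}$.
Since $\E y_t^2\le U(Lb_n)\le L^2u_n$, we get
\begin{align*}
\E\Gamma(y)^2\le C_KL^4\,nl\,u_n^2=o(b_n^4).
\end{align*}
The claim follows from \eqref{eq:D} by letting $n\to\infty$ and then $L\to\infty$.

In case (II), put $x_t=\eps_t\ind\{|\eps_t|>b_l\}$ and write $\eps_t-x_t=y_t+\mu$ with $\E y_t=0$.
By \eqref{eq:tail}, $|\mu|\le\E|x_0|\le Cb_l/l$.
Pairwise independence and $b_l^2=lu_l$ yield
\begin{gather*}
\E|\Gamma(x)|\le2Knl\,(\E|x_0|)^2\le C_Knu_l,\\
\E Q(y)^2+\E\|y\|^2\le2nu_l,\qquad Q(\mu)+\|\mu\|\le C_K\sqrt{nu_l}.
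\end{gather*}
By \eqref{eq:D}, $\E\mathcal D(\eps)\le C_Kb_n\sqrt{u_l/u_n}$.
As $u_l\le Cu_{n_1}$, condition \eqref{eq:criterion} proves the claim.

Now let $K\to\infty$.
Lemma~\ref{lem:reduction} and \eqref{eq:trunc} give $\Mc_l/\sigma_l=\|\eps\|+o_P(b_n)$.
Hence, Lemma~\ref{lem:uniform} applies with $c_n=b_n$, $H'=H$ and $f_n(x)=\kappa x^H\|\eps\|/b_n$.
It yields $\thetaest\toP2H-2=\theta$.
\end{proof}

\subsection{Inconsistency}

Suppose that \eqref{eq:criterion} fails.
Then $\alpha=2$, and there are $\beta>0$ and an infinite set $\mathcal N$ such that $u_{n_1}\ge\beta u_n$ for $n\in\mathcal N$.
Define
\begin{align*}
R(x)=\int_0^1\int_1^2\varrho\Big(\frac{t-s}{2x}\Big)\,\mathrm dt\,\mathrm ds,\quad x\in[1,m].
\end{align*}
On $(0,1)$, the derivative $\varrho'(y)=H\big((1+y)^{2d}-(1-y)^{2d}-2y^{2d}\big)$ is negative.
This is clear for $d\le0$, and for $d>0$ it follows from $(1+y)^{2d}-(1-y)^{2d}\le(2y)^{2d}$.
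Thus, $R$ is continuous and strictly increasing, and $|R|\le1$.

A \emph{block} is a random vector with three-wise independent coordinates of law $F$.
The next lemma arranges copies of a given block so that one hidden sign tilts the variance plot.

\begin{Lemma}\label{lem:step}
There is $\beta_0>0$ with the following property.
Let $W$ be a block.
For each large $n\in\mathcal N$, there are a concatenation $\omega=(\omega_t)_{t\in\Z}$ of three-wise independent copies of $W$, a symmetric random sign $\zeta$ and a number $\beta_n\in[\beta_0,1/4]$ such that, for each fixed $K$,
\begin{align}\label{eq:step}
\big|b_n^{-2}Q_{l,K}(\omega_{\tau+\cdot})^2-1-\zeta\beta_nR(l/n_1)\big|\le CK^{H-1}+o_P(1).
\end{align}
Here $C$ does not depend on $W$, and the convergence in probability is uniform over deterministic $l\in[n_1,n_2]$ and $\tau\in\Z$.
\end{Lemma}

\begin{proof}
\emph{Construction.}
Let $D$ be the length of $W$, and let $h=D\lfloor n_1/(2D)\rfloor$.
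Let $\Pi$ be the law on $\mathbb R^h$ of $h/D$ independent copies of $W$.
For $x\in\mathbb R^h$, put $\Sigma(x)=x_1+\dots+x_h$ and
\begin{align*}
\psi(x)=\tfrac12\tanh\big(\Sigma(x)/b_h\big)-\tfrac12\int\tanh(\Sigma/b_h)\,\mathrm d\Pi.
\end{align*}
Then $|\psi|\le1$, $\int\psi\,\mathrm d\Pi=0$ and $\int\psi^2\,\mathrm d\Pi\le1/4$.
Given $\zeta$, fill the cells $(2ih,2(i+1)h]$, $i\in\Z$, independently, with the two halves of each cell distributed as
\begin{align}\label{eq:tilt}
\big(1+\zeta\psi(x)\psi(x')\big)\,\Pi(\mathrm dx)\,\Pi(\mathrm dx').
\end{align}
A single half cell has conditional law $\Pi$.
Any three half cells include at most one complete cell, and averaging over $\zeta$ removes its density.
So any three half cells are independent with law $\Pi$.
Hence, the copies of $W$ are three-wise independent, and so are the coordinates of $\omega$.

\emph{Truncation.}
From now on, $\|\cdot\|$, $Q_{l,K}$ and $\Gamma$ refer to the indices $\tau+1,\dots,\tau+n$.
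Put $y_t=\omega_t\ind\{|\omega_t|\le b_n\}-\mu$ with $\E y_t=0$.
Then $|\mu|\le Cb_n/n$ and $\E y_t^2\le u_n$.
By \eqref{eq:tail2}, $\omega=y+\mu$ on these indices with probability tending to one.
Since $\E Q_{l,K}(y)^2\le b_n^2$, it follows that $Q_{l,K}(\omega)^2=Q_{l,K}(y)^2+o_P(b_n^2)$.
Also, $\|y\|/b_n\toP1$ by Lemma~\ref{lem:reduction}(III).
By \eqref{eq:Q} and \eqref{eq:trunc}, it remains to study $\Gamma(y)=\Gamma'+\Gamma''$.
Here $\Gamma'$ collects the pairs $s,t$ lying in the same copy of $W$, and $\Gamma''$ collects the others.

\emph{Pairs within one copy.}
Fix distinct $a,a'\in\{1,\dots,D\}$.
The products $y_{iD+a}y_{iD+a'}$, $i\in\Z$, are centered and pairwise independent.
For large $n$, they are dominated by $(|\omega_{iD+a}|+1)(|\omega_{iD+a'}|+1)$, which has a fixed integrable law.
Truncation and Chebyshev's inequality show that a sum of at most $n$ of them is $o_P(n)$.
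Thus, $\Gamma'=o_P(n)=o_P(b_n^2)$.

\emph{Conditional variance of $\Gamma''$.}
Group the terms according to the cell containing $s$.
This gives $O(n/l)$ groups, each depending on at most $C_K$ neighboring cells.
Given $\zeta$, the law of these cells has density at most $C_K$ with respect to the law under which all copies of $W$ are independent.
Under the latter law, two terms $y_sy_t$ and $y_{s'}y_{t'}$ of $\Gamma''$ are orthogonal unless $\{s,t\}=\{s',t'\}$, because each copy contains at most two of the four factors.
So each group has conditional second moment at most $C_Kl^2u_n^2$.
The cells are conditionally independent, and therefore
\begin{align*}
\Var(\Gamma''\mid\zeta)\le C_K\,nl\,u_n^2=o(b_n^4).
\end{align*}

\emph{Conditional mean of $\Gamma''$.}
Let $\chi_s=\int y_s\psi\,\mathrm d\Pi$ for $1\le s\le h$.
This sequence is $D$-periodic, since the copies are exchangeable, and we extend it periodically.
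Bessel's inequality gives $\sum_{s=1}^h\chi_s^2\le u_n/4$, and hence
\begin{align}\label{eq:bessel}
\Big(\sum_{s=1}^h|\chi_s|\Big)^2\le hu_n/4.
\end{align}
Put $\chi=\sum_{s=1}^h\chi_s$ and $\beta_n=\chi^2/(hu_n)\le1/4$.
By \eqref{eq:tilt}, $\E[y_sy_t\mid\zeta]=\zeta\chi_s\chi_t$ if $s$ and $t$ lie in opposite halves of one cell.
For all other $s\ne t$, this expectation vanishes.
A complete cell therefore contributes
\begin{align*}
2\zeta\sum_{s=1}^h\sum_{t=h+1}^{2h}r_l^K(t-s)\chi_s\chi_t
=2hu_n\big(\zeta\beta_nR(l/n_1)+O(K^{H-1})+o(1)\big).
\end{align*}
To verify the equality, replace $r_l^K(t-s)$ by $\varrho\big(D(\lceil t/D\rceil-\lceil s/D\rceil)/l\big)$.
The error is controlled by \eqref{eq:r}, \eqref{eq:trunc} and \eqref{eq:bessel}.
The $\chi_s$ sum to $\chi D/h$ over each copy, so what remains is a Riemann sum for $R(l/n_1)$.
There are $n/(2h)+O(1)$ complete cells, and the incomplete ones contribute $O(hu_n)=o(b_n^2)$.
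This proves \eqref{eq:step}.

\emph{Lower bound for $\beta_n$.}
By \eqref{eq:tail2} and slow variation of $U$, there are levels $x_h=o(b_h)$, $x_h\to\infty$, such that
\begin{align*}
h\Prob(|\eps_0|>x_h)\to0,\qquad h\E\big[|\eps_0|\ind\{|\eps_0|>x_h\}\big]=o(b_h),\qquad U(x_h)\sim u_h.
\end{align*}
Truncating the coordinates at $x_h$ and centering them changes $\Sigma$ by $o_P(b_h)$ under $\Pi$.
The result is a sum of $h/D$ iid variables bounded by $2Dx_h$.
By pairwise independence, its variance is asymptotic to $hu_h=b_h^2$.
Lindeberg's theorem shows that $\Sigma/b_h$ converges in law to a standard normal variable $Z$.

Since $\int\Sigma\,\mathrm d\Pi=0$ and $x\tanh x\ge0$, Fatou's lemma gives
\begin{align*}
\liminf b_h^{-1}\int\psi\Sigma\,\mathrm d\Pi\ge c_0:=\tfrac12\E[Z\tanh Z]>0.
\end{align*}
By \eqref{eq:tail}, $\chi$ differs from $\int\psi\Sigma\,\mathrm d\Pi$ by $O(hb_n/n)$.
This is $o(b_h)$, because $b_n/n$ is regularly varying with index $-1/2$ and $h/n\to0$.
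Finally, $u_h\sim u_{n_1}$, so $\liminf\beta_n\ge c_0^2\beta$ along $\mathcal N$.
We may take $\beta_0=c_0^2\beta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(III)]
Let $W_0$ be a single variable with law $F$, and let $D_0=1$.
Given a block $W_{j-1}$ of length $D_{j-1}$, apply Lemma~\ref{lem:step} to it with $n=n(j)\in\mathcal N$.
Choose $n(j)$ larger than its predecessors, and so large that the $o_P(1)$ term in \eqref{eq:step} exceeds $1/j$ with probability at most $1/j$ for all $K\le j+1$ and all $l,\tau$.
Denote the resulting sequence and sign by $\omega^{(j)}$ and $\zeta_j$.
Put $D_j=j\,n(j)D_{j-1}$ and $W_j=(\omega^{(j)}_1,\dots,\omega^{(j)}_{D_j})$.

Let $P_j$ be the law of a concatenation of independent copies of $W_j$, shifted uniformly modulo $D_j$.
It is stationary and three-wise independent with marginal law $F$.
Let $i\ge j$.
By induction, under $P_i$ and given the shift, the sequence is a concatenation of three-wise independent copies of $W_j$.
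The shift is uniform modulo $D_j$, so $k$ given consecutive coordinates lie in a single copy with probability at least $1-k/D_j$.
Their laws under $P_i$ and $P_j$ thus differ by at most $k/D_j$ in total variation.
Hence, the finite-dimensional laws converge in total variation to those of a stationary, three-wise independent sequence $\eps$ with marginal law $F$.

To prove ergodicity, let $f$ be a measurable function of $k$ consecutive coordinates with $|f|\le1$.
Let $\bar f_L$ be the average of $L\ge3D_j$ consecutive shifts of $f$.
Under $P_i$, discard the terms that straddle two copies of $W_j$ or belong to an incomplete copy.
This shows that $\bar f_L$ is within $C(k/D_j+D_j/L)$ of an average of $L/D_j+O(1)$ variables bounded by one.
Given the shift, these variables are pairwise independent, with a common law that does not depend on the shift.
So the standard deviation of $\bar f_L$ is at most $C(k/D_j+\sqrt{D_j/L})$.
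This bound passes to $\eps$.
Letting $L\to\infty$ and then $j\to\infty$ proves ergodicity.

Now let $n=n(j)$.
By the total variation argument above, $(\eps_1,\dots,\eps_n)$ can be coupled to agree with $(\omega^{(j)}_{\tau+1},\dots,\omega^{(j)}_{\tau+n})$ with probability at least $1-1/j$.
Here $\tau$ is uniform on $\{0,\dots,D_j-n\}$ and independent of $(\omega^{(j)},\zeta_j)$.
Combining \eqref{eq:step} with Lemma~\ref{lem:reduction} and letting $K\to\infty$, we see that Lemma~\ref{lem:uniform} applies along $n(j)$ with $c_n=b_n$, $H'=H$ and
$f_n(x)=\kappa x^H(1+\zeta_j\beta_nR(x))^{1/2}$.
Therefore
\begin{align*}
\thetaest-\theta=\mathcal L_n\big(\log(1+\zeta_j\beta_nR)\big)+o_P(1).
\end{align*}
Since $|\beta_nR|\le1/4$ and $R$ is increasing, the function $\zeta_j\log(1+\zeta_j\beta_nR)-\frac45\beta_0R$ is non-decreasing.
It follows that $\zeta_j(\thetaest-\theta)\ge\frac45\beta_0\mathcal L(R)+o_P(1)$.
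As $\mathcal L(R)>0$ and $\zeta_j$ is symmetric, the assertion holds with $c=\beta_0\mathcal L(R)/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

We construct a sequence $\eta$ that lowers the memory parameter by $\Delta$.
We then modify it on rare, very long stretches to make it three-wise independent.
A \emph{word} is a finite string of signs $\pm1$, and it is \emph{balanced} if its sum is zero.

\subsection{The Innovations}

Fix an integer $q\ge2$ with $q\Delta>1/2$, and put
\begin{align*}
h_i=2i^q,\qquad g_i=i^{-1/2-q\Delta},\qquad E_i=2^{2^{2^i}},\qquad i\ge1.
\end{align*}
Then $\sum_ig_i<\infty$ and $\sum_i1/h_i<\infty$.
Let $z$ be a Haar distributed profinite integer, that is, a consistent family of uniform residues modulo all positive integers.
The \emph{$i$-cells} are the intervals of length $h_i$ that start at the integers congruent to $z$ modulo $h_i$.

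Given $z$, perform the following construction independently for each $i$.
Fill the $i$-cells with independent, uniformly chosen balanced words, and call the resulting sequence $\eta^{(i)}$.
Independently, divide the sequence of $i$-cells into \emph{epochs} by a stationary renewal process.
An epoch of type $0$ consists of one cell, and an epoch of type $k\ge1$ consists of $2^kE_{i+k}$ cells.
A given cell is to belong to an epoch of type $0$ with probability $1-1/h_i$, and to one of type $k\ge1$ with probability $2^{-k}/h_i$.
This is achieved by drawing the types with probabilities proportional to these fractions divided by the epoch lengths.

On epochs of type $0$, let $\eps^{(i)}=\eta^{(i)}$.
On an epoch of type $k\ge1$, let $\eps^{(i)}$ consist of $E_{i+k}$ words of $2^k$ cells each.
Each of these is a Haar word, equal to $+1$ on its first half and $-1$ on its second half, multiplied by an independent symmetric sign.
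Finally, put
\begin{align*}
\eps_t=\sum_{i\ge1}g_i\eps_t^{(i)},\qquad\eta_t=\sum_{i\ge1}g_i\eta_t^{(i)}.
\end{align*}

\begin{Lemma}
The sequence $\eps$ is bounded, symmetric, non-degenerate, stationary, ergodic and three-wise independent.
\end{Lemma}

\begin{proof}
Condition on $z$, fix $i$ and write $h=h_i$.
If $s\ne t$ lie in the same cell, then
\begin{align*}
\E\big[\eps_s^{(i)}\eps_t^{(i)}\mid z\big]=-\Big(1-\frac1h\Big)\frac1{h-1}+\frac1h=0.
\end{align*}
Now let their cells be at distance $j\ge1$.
A Haar word of type $k$ starts at a given cell with probability $4^{-k}/h$.
It covers both cells for $(2^k-j)_+$ starting positions, and for $2(2^{k-1}-j)_+$ of these the two cells lie in the same half.
Hence,
\begin{align*}
\E\big[\eps_s^{(i)}\eps_t^{(i)}\mid z\big]=\frac1h\sum_{k\ge1}4^{-k}\big(4(2^{k-1}-j)_+-(2^k-j)_+\big)=\frac{(1-j)_+}{h}=0,
\end{align*}
because the sum telescopes.
Moments of odd order vanish by symmetry.
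Thus, given $z$, any three coordinates of $\eps^{(i)}$ are independent symmetric signs.
The components are conditionally independent, and these conditional laws do not depend on $z$.
So $\eps$ is three-wise independent, and its marginal law is that of a bounded, non-zero Rademacher series.

Let $L$ be the least common multiple of $h_1,\dots,h_I$.
Given $z\equiv0$ modulo $L$, each of $\eps^{(1)},\dots,\eps^{(I)}$, read cell by cell, is a function of a stationary irreducible Markov chain on a countable set.
The state records the type of the epoch, the position in it and the content of the cell.
Epochs of type $0$ make the chain aperiodic.
These $I$ independent components are therefore jointly stationary and mixing under the shift by $L$.
Their unconditional law arises from a uniform shift modulo $L$, so it is stationary and ergodic.
As $I$ is arbitrary, the whole family is stationary and ergodic, and so is $\eps$.
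\end{proof}

\subsection{The Variance Plot}

Let $H^*=H-\Delta\in(0,1)$ and $Y(t)=\sum_{j\ge0}a_j\eta_{t-j}$.
Given $z$, the covariance operator of $\eta^{(i)}$ has norm $h_i/(h_i-1)\le2$.
Hence, $Y$ is well defined in $L^2$, and it is stationary.
Constants may now also depend on $\Delta$ and $q$.

\begin{Lemma}\label{lem:Y}
There is $\kappa^*>0$ such that, for every window,
\begin{align*}
\max_{n_1\le l\le n_2}\Big|\frac{\Mc_l(Y)}{\sqrt n\,l^{H^*}}-\kappa^*\Big|\toP0.
\end{align*}
\end{Lemma}

\begin{proof}
In this proof, $T_l$, $M_l$ and $\Mc_l$ refer to $Y$.
At a lag $k\ne0$, the autocovariance of $\eta^{(i)}$ is $-(h_i-|k|)_+/(h_i(h_i-1))$.
Different components are uncorrelated.
Thus,
\begin{align*}
s_l^2:=\E T_l(t)^2=\sigma_l^2\sum_{i\ge1}g_i^2J_l(h_i),\qquad
J_l(h)=\frac2{h(h-1)}\sum_{k=1}^{h-1}(h-k)\big(1-r_l(k)\big).
\end{align*}
By \eqref{eq:r}, $0\le J_l(h)\le C\min\{1,(h/l)^{2H}\}$.
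This gives
\begin{align}\label{eq:scales}
\sum_{i:\,h_i\notin[l/K,Kl]}g_i^2J_l(h_i)\le Cl^{-2\Delta}\big(K^{-2H^*}+K^{-2\Delta}\big).
\end{align}
For $h\in[l/K,Kl]$, \eqref{eq:r} also gives $J_l(h)=J(h/l)+o(1)$ uniformly, where $J(x)=2\int_0^1(1-y)(1-\varrho(xy))\,\mathrm dy>0$.
A Riemann sum in the variable $i/l^{1/q}$ now yields
\begin{align*}
s_l\sim\kappa^*l^{H^*},\qquad(\kappa^*)^2=\kappa^2\int_0^\infty y^{-1-2q\Delta}J(2y^q)\,\mathrm dy\in(0,\infty).
\end{align*}
In particular, $\E M_h\le C\sqrt n\,h^{H^*}$ for all $h\le n$.

Fix a sequence $l=l_n\in[n_1,n_2]$.
By \eqref{eq:center}, $\E(M_l-\Mc_l)\le N^{-1/2}ls_N=o(\sqrt n\,s_l)$.
By Lemma~\ref{lem:uniform}(I), it remains to prove that $M_l/(\sqrt n\,s_l)\toP1$.

Obtain $T'(t)$ from $T_l(t)$ by keeping only the components with $h_i\in[l/K,Kl]$ and replacing $w_l$ by $w_l\ind_{[0,K'l]}$.
The retained components satisfy $\sum g_i^2\le C(l/K)^{-2\Delta}$.
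By \eqref{eq:scales} and \eqref{eq:trunc},
\begin{align}\label{eq:Tprime}
\E\big(T_l(t)-T'(t)\big)^2\le Cs_l^2\big(K^{-2H^*}+K^{-2\Delta}+K^{2\Delta}(K')^{2H-2}\big).
\end{align}
Fix $K$ and $K'$.
Given $z$, the sequence $T'$ is $(K+K')l$-dependent.
A uniform balanced word can be generated by matching the positions of its cell at random and giving each pair the values $(1,-1)$ or $(-1,1)$ independently.
Given $z$ and the matchings, $T'(t)$ is thus a Rademacher sum whose squared coefficients add up to at most $2\sigma_l^2\sum g_i^2\le C_Ks_l^2$.
Therefore $\E[T'(t)^4\mid z]\le C_Ks_l^4$, and
\begin{align*}
\Var\Big(\sum_{t=l}^nT'(t)^2\,\Big|\,z\Big)=O(nl\,s_l^4)=o(n^2s_l^4).
\end{align*}
Moreover, $\E[T'(t)^2\mid z]$ is a sum of non-negative functions of $t$ with periods $h_i\le Kl$, whose averages over a period do not depend on $z$.
Hence, the conditional mean of $\sum_{t=l}^nT'(t)^2$ is $(1+O(l/n))\,n\,\E T'(0)^2$.
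We conclude that $\sum_{t=l}^nT'(t)^2=n\E T'(0)^2+o_P(ns_l^2)$.
The claim follows from \eqref{eq:Tprime} and the triangle inequality, letting $K'\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{Lemma}\label{lem:diff}
It holds that $\max_{l\le n}M_l(X-Y)=O_P(\sqrt n\log^4n)$.
\end{Lemma}

\begin{proof}
Let $j=\lfloor\log_2\log_2n\rfloor$ and $I_n=[-2^n,n]$.
Let $\Omega_n$ be the event that, for all $i,k\ge1$ with $i+k>j$, no epoch of type $k$ in component $i$ meets $I_n$.
Such an epoch is longer than $E_{i+k}>2^n$.
If it meets $I_n$, it contains one of the points $-2^n$, $0$ and $n$.
Therefore
\begin{align*}
\Prob(\Omega_n^c)\le3\sum_{i+k>j}2^{-k}/h_i\to0.
\end{align*}
On $\Omega_n$, the sequences $\eps^{(i)}$ and $\eta^{(i)}$ agree on $I_n$ for $i\ge j$.
For $i<j$, all their words that meet $I_n$ have length at most $\Lambda=2^jh_j\le C\log^2n$.

Fix $l\le t\le n$.
The corresponding block sum of $X-Y$ is $\sum_sw_l(t-s)(\eps_s-\eta_s)$.
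Both $\eps$ and $\eta$ have bounded covariance operators.
By \eqref{eq:wbound}, the part with $s<-2^n$ has second moment at most $Cn^22^{n(2d-1)}\le C$.

For the other part, put $f(s)=w_l(t-s)\ind\{s\ge-2^n\}$, which is supported in $I_n$.
We have $\sum_s(f(s+1)-f(s))^2\le C$, since $w_l(k)-w_l(k-1)=a_k-a_{k-l}$ and the cut at $-2^n$ adds one bounded term.
If $x$ is a balanced word on an interval $B$ of length at most $\Lambda$, then summation by parts and the Cauchy--Schwarz inequality give
\begin{align*}
\Big(\sum_{s\in B}f(s)x_s\Big)^2\le\Lambda^3\sum_{s\in B}\big(f(s+1)-f(s)\big)^2.
\end{align*}
Given $z$ and the epochs, each of $\eps^{(i)}$ and $\eta^{(i)}$ consists of independent, symmetric, balanced words.
On $\Omega_n$ and for $i<j$, the sums $\sum_sf(s)\eps_s^{(i)}$ and $\sum_sf(s)\eta_s^{(i)}$ thus have conditional second moments at most $C\Lambda^3$.
Since $\sum_ig_i<\infty$, we obtain $\E[M_l(X-Y)\ind_{\Omega_n}]\le C\sqrt n\log^3n$ for every $l\le n$.
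By \eqref{eq:subadd}, taking the maximum over $l$ costs a further factor $C\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We have $|\Mc_l(X)-\Mc_l(Y)|\le M_l(X-Y)$, and $\log^4n=o(n_1^{H^*})$ because $n_1\ge n^\delta$.
By Lemma~\ref{lem:diff}, the conclusion of Lemma~\ref{lem:Y} therefore holds for $X$ as well.
Lemma~\ref{lem:uniform}(II) with $c_n=\sqrt n$, $H'=H^*$ and $f_n(x)=\kappa^*x^{H^*}$ gives
$\thetaest\toP2H^*-2=\theta-2\Delta$.
\end{proof}

\end{document}
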